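# Synchronization of networks of Chua oscillators with non-odd sector coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical Chua oscillators on a connected undirected graph are coupled through their first coordinates by one static function lying in a sector. This function is usually required to be odd, and the paper determines what that requirement costs. For circuits with three hyperbolic equilibria, an odd function needs a gain of order $1/\lambda_2$ for global synchronization, where $\lambda_2$ is the algebraic connectivity. A rectifying function needs at most a gain of the order of the diameter. On graphs of bounded degree and large diameter, this order is optimal among couplings with bounded overshoot. On rings it is optimal without the overshoot restriction, under an explicit parameter condition met by the classical double-scroll circuit. In that case a sector $[k_1,k_2]$ contains a coupling that synchronizes $N$ oscillators when $k_1/N^2+(k_2-k_1)/N$ is large, and none when it is small.

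## 1. Introduction

The gain needed to synchronize chaotic oscillators usually grows with the size of the network. For linear coupling on an undirected graph, Wu and Chua (1995) obtained a sufficient gain proportional to $1/\lambda_2$, which is of order $N^2$ on a ring of $N$ nodes. The connection graph method of Belykh et al. (2004) gives the same order there. Feketa et al. (2019) considered Chua oscillators coupled through the first coordinate by an odd function in a sector $[k_1,k_2]$. Their matrix criterion deteriorates as the sector widens.

Better scaling has been obtained by changing the setting. Directed trees (Nishikawa and Motter, 2006) and unequal front and rear gains (Barooah et al., 2009; Cantos et al., 2016) require the links to be oriented in advance. Discontinuous couplings (Coraggio et al., 2021) lie in no finite sector. Two further ideas are close to the mechanism used here. Non-odd interactions are known to promote locking in lattices of phase oscillators (Kopell and Ermentrout, 1986; Sakaguchi et al., 1988), and minimum-seeking consensus protocols transport an extreme value along shortest paths (Cortés, 2008). These works do not give gain bounds for the global synchronization of chaotic oscillators.

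This paper keeps the undirected graph, the single static coupling function and the sector condition of Feketa et al. (2019), drops oddness, and asks how small the gain can then be. For circuits with three hyperbolic equilibria, the order $1/\lambda_2$ is shown to be unavoidable for every odd coupling. Without oddness, a gain of the order of the diameter suffices. The required gain thus falls from order $N^2$ to at most order $N$ on rings, from $N$ to $\log N$ on binary trees, and from $N$ to a constant on two cliques joined by an edge. Matching lower bounds are proved for bounded-degree graphs under a bound on the overshoot, and for rings under a further condition on the circuit parameters.

Section 2 formulates the problem. Section 3 treats arbitrary graphs and gives numerical values. Section 4 treats rings, and Section 5 concludes.

## 2. Problem Statement

Let $\Gamma$ be a connected undirected graph with $N\ge2$ nodes, diameter $D$, maximal degree $\Delta$ and edge connectivity $\nu$. Let $\lambda_2$ be the smallest positive eigenvalue of its Laplacian. Node $i$ carries a Chua oscillator with state $x_i=(z_i,\zeta_i)\in\mathbb R\times\mathbb R^2$:

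$$
\begin{aligned}
\dot z_i&=-\psi(z_i)+\alpha\begin{bmatrix}1&0\end{bmatrix}\zeta_i+u_i,
& u_i&=-\sum_{j\sim i}k(z_i-z_j),\\
\dot\zeta_i&=A_0\zeta_i+\begin{bmatrix}1\\0\end{bmatrix}z_i,
& A_0&=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix}.
\end{aligned}\tag{1}
$$

Here $\alpha,\beta>0$, $\gamma\ge0$, and

$$\psi(z)=\alpha(z+f(z)),\qquad f(z)=az+\tfrac12(b-a)(|z+1|-|z-1|).$$

The numbers $a,b<0$ may be in either order. The outer and inner slopes of $\psi$ are $\rho_a=\alpha(1+a)$ and $\rho_b=\alpha(1+b)$.

A *coupling in the sector* $[k_1,k_2]$, where $0\le k_1\le k_2$, is a locally Lipschitz function $k$ with

$$k_1e^2\le e\,k(e)\le k_2e^2\qquad\text{for all }e\in\mathbb R.$$

Every coupling below lies in some sector, so solutions exist for all time.

Put $E(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. A coupling *synchronizes* the network if $E(t)\to0$ for every solution. It has *overshoot* $M\ge1$ if $E(t)\le ME(0)$ for every solution and all $t\ge0$.

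Let $K(\Gamma)$ be the infimum of all $k_2$ for which $[0,k_2]$ contains a synchronizing coupling. Define $K_{\rm odd}(\Gamma)$ and $K_M(\Gamma)$ in the same way, admitting only odd couplings and only couplings with overshoot $M$, respectively. The problem is to find the orders of these quantities.

The matrix $A_0$ is Hurwitz. Let $h(t)$ be the upper left entry of $\mathrm e^{A_0t}$, let $G$ be its Laplace transform, and set

$$
G(\lambda)=\frac{\lambda+\gamma}{(\lambda+1)(\lambda+\gamma)+\beta},\qquad Y(\lambda)=\lambda-\alpha G(\lambda),
$$

$$
L=\max\{|\rho_a|,|\rho_b|\}+\alpha\int_0^\infty|h(t)|\,dt .
$$

Equilibria of (1) correspond to solutions of $\phi(z_i)+u_i=0$, $i=1,\dots,N$, where $\phi(z)=-Y(0)z-\psi(z)$. The lower bounds use the following assumption, which holds when the isolated circuit has three hyperbolic equilibria.

**Assumption 1.** The number $-\beta/(\beta+\gamma)$ lies strictly between $a$ and $b$.

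Under this assumption $\phi$ has slopes $\sigma>0$ and $-\sigma'<0$, and zeros $0,\pm p$ with $p>1$. Let $q\in\{0,p\}$ be the zero at which the slope is $\sigma$. Let $x^*$ be the corresponding equilibrium of the isolated circuit and $J$ the Jacobian there. The function $Y(\lambda)+\psi'(q)$ equals $-\sigma$ at $\lambda=0$ and tends to $+\infty$ as $\lambda\to+\infty$. Hence $J$ has a real eigenvalue $\lambda_*>0$.

## 3. Synchronization Conditions

### 3.1 Odd coupling

Part (a) below is the argument of Wu and Chua (1995). Part (b) shows that no odd nonlinearity improves its order, whether or not it is monotone or differentiable.

**Proposition 1.** Let $k$ be an odd coupling in the sector $[k_1,k_2]$.

(a) If $k_1\lambda_2>\alpha\max\{|a|,|b|\}$, then $k$ synchronizes the network.

(b) If Assumption 1 holds and $k_2\lambda_2<\sigma$, then (1) has a non-synchronous equilibrium.

Under Assumption 1, therefore,

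$$\frac{\sigma}{\lambda_2}\le K_{\rm odd}(\Gamma)\le\frac{\alpha\max\{|a|,|b|\}}{\lambda_2}.\tag{2}$$

**Proof.** (a) Let tildes denote deviations from the network mean, and put $V=\frac12\sum_i(\tilde z_i^2/\alpha+\tilde\zeta_{i1}^2+\tilde\zeta_{i2}^2/\beta)$. Oddness gives

$$\sum_i\tilde z_iu_i=-\sum_{\{i,j\}}(z_i-z_j)k(z_i-z_j)\le-k_1\lambda_2\|\tilde z\|^2,$$

where the sum runs over the edges. Hence $\dot V\le(\max\{|a|,|b|\}-k_1\lambda_2/\alpha)\|\tilde z\|^2$. Thus $\tilde z$ is square integrable, and so is $\tilde\zeta$ because $A_0$ is Hurwitz. Being integrable and nonincreasing, $V$ tends to zero.

(b) Let $q_0$ be the zero of $\phi$ immediately below $q$. Let $\tilde\phi$ equal $\phi$ on $[q_0,\infty)$ and $-\sigma'(z-q_0)$ below $q_0$. Define

$$U(z)=-\int_{q_0}^z\tilde\phi,\qquad \Pi(z)=\sum_iU(z_i)+\sum_{\{i,j\}}\int_0^{z_i-z_j}k .$$

Since $k$ is odd, $\Pi$ is well defined and $\partial_i\Pi=-\tilde\phi(z_i)-u_i$.

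Suppose that $|\partial_i\Pi(z)|\le\eta$ for all $i$. At a node where $z_i$ is least, $u_i\ge0$, so $\min_i z_i\ge q_0-\eta/\sigma'$. Moreover $\sum_iu_i=0$, so $|\sum_i\tilde\phi(z_i)|\le N\eta$. As $\tilde\phi$ has a nonzero slope at $+\infty$, these two inequalities bound $z$. Hence $\Pi$ satisfies the Palais–Smale condition. The case $\eta=0$ shows that its critical points are equilibria of (1).

The function $U$ increases on $[q_0,q]$ and then decreases to $0$ at some $q_1>q$. Near $q_0\mathbf 1$ one has $\Pi(z)\ge\frac{\sigma'}2\|z-q_0\mathbf 1\|^2$. Let $v$ be a unit Laplacian eigenvector for $\lambda_2$. For small $(s,r)\ne0$,

$$\Pi\big(q\mathbf 1+s\mathbf 1/\sqrt N+rv\big)\le NU(q)-\tfrac\sigma2(s^2+r^2)+\tfrac{k_2\lambda_2}2r^2<NU(q).$$

Join $q_0\mathbf 1$ to $q_1\mathbf 1$ along the diagonal, bypassing $q\mathbf 1$ by a small semicircle in the $(s,r)$ plane. The maximum of $\Pi$ on this path is less than $NU(q)$.

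By the mountain pass theorem (Ambrosetti and Rabinowitz, 1973), the infimum of the maxima of $\Pi$ over all paths with these endpoints is a positive critical value. It lies in $(0,NU(q))$, whereas synchronous critical points have value $0$ or $NU(q)$. $\square$

### 3.2 Non-odd coupling

The model coupling of this subsection has two slopes $k_+\ge k_-\ge0$:

$$\kappa(e)=k_+\max\{e,0\}+k_-\min\{e,0\}.\tag{3}$$

For $k_-=0$ it is a rectifier: on every edge, only the node with the larger output reacts.

Write $\dot z_i=g_i+u_i$, and put

$$w=\max_iz_i-\min_iz_i,\qquad \delta g=\max_ig_i-\min_ig_i .$$

Since $ek(e)\ge0$, almost everywhere

$$\tfrac{d}{dt}\min_iz_i\ge\min_ig_i,\qquad \tfrac{d}{dt}\max_iz_i\le\max_ig_i.\tag{4}$$

For $\varepsilon>0$ let $W(t)=\mathrm e^{\varepsilon t}w(t)$ and $Z(t)=\mathrm e^{\varepsilon t}\delta g(t)$.

**Lemma 2.** For small $\varepsilon>0$ there are constants $C_\varepsilon$ and $L_\varepsilon$, depending only on the circuit and on $\varepsilon$, such that $L_\varepsilon\to L$ as $\varepsilon\to0$ and, for all $t\geq0$,

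$$\|Z\|_{L^m(0,t)}\le L_\varepsilon\|W\|_{L^m(0,t)}+C_\varepsilon E(0),\qquad m\in\{1,\infty\},\tag{5}$$

$$\mathrm e^{\varepsilon t}E(t)\le C_\varepsilon\big(E(0)+\|W\|_{L^\infty(0,t)}\big).\tag{6}$$

**Proof.** Choose $C_0,\mu_1>0$ with $\|\mathrm e^{A_0t}\|\le C_0\mathrm e^{-\mu_1t}$, and let $\varepsilon<\mu_1$. Variation of constants for $\zeta_i-\zeta_j$ gives (6), and also

$$\delta g(t)\le\max\{|\rho_a|,|\rho_b|\}\,w(t)+\alpha\int_0^t|h(t-s)|w(s)\,ds+\alpha C_0\mathrm e^{-\mu_1t}E(0).$$

Young's inequality yields (5) with $L_\varepsilon=\max\{|\rho_a|,|\rho_b|\}+\alpha\int_0^\infty\mathrm e^{\varepsilon t}|h(t)|\,dt$. $\square$

The first criterion involves only the even part of the coupling.

**Theorem 3.** Let the coupling satisfy $k(e)+k(-e)\ge\delta|e|$ for all $e$, where $\delta>LN/\nu$. Then $E(t)$ tends to zero exponentially for every solution. In particular, this holds for (3) if $k_+-k_->LN/\nu$.

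**Proof.** Let $V=\frac1N\sum_iz_i-\min_iz_i$, so that $w/N\le V\le w$. Every level strictly between $\min_i z_i$ and $\max_i z_i$ is crossed by at least $\nu$ edges. Therefore

$$\sum_iu_i=-\sum_{\{i,j\}}\big(k(z_i-z_j)+k(z_j-z_i)\big)\le-\delta\sum_{\{i,j\}}|z_i-z_j|\le-\delta\nu w .$$

Together with (4), this gives $\dot V\le\delta g-(\delta\nu/N)w$ almost everywhere. Choose $\varepsilon$ with $\varepsilon+L_\varepsilon\le\delta\nu/N$. Multiplying by $\mathrm e^{\varepsilon t}$, integrating and using (5) with $m=1$ gives

$$\mathrm e^{\varepsilon t}V(t)\le V(0)+\|Z\|_{L^1(0,t)}-\Big(\frac{\delta\nu}{N}-\varepsilon\Big)\|W\|_{L^1(0,t)}\le(1+C_\varepsilon)E(0).$$

Thus $W$ is bounded, and (6) completes the proof. $\square$

When the asymmetry is strong, the number of nodes can be replaced by the diameter.

**Theorem 4.** There are constants $M_0,\varepsilon>0$, depending only on the circuit, with the following property. If a coupling satisfies $k(e)\ge\kappa(e)$ for all $e$, where

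$$k_+\ge4L(D+2),\qquad k_+\ge10\Delta k_-,\tag{7}$$

then $E(t)\le M_0\mathrm e^{-\varepsilon t}E(0)$ for every solution. In particular, the rectifier with $k_+=4L(D+2)$ synchronizes every connected graph of diameter $D$.

**Proof.** Put $\mu=0.4k_+$ and $T=0.44/L$. Then $\mu T\ge0.704(D+2)>(D+2)\ln2$. The main step is the inequality

$$w(t_0+T)\le\tfrac12w(t_0)+\int_{t_0}^{t_0+T}\delta g\,dt,\qquad t_0\ge0.\tag{8}$$

It suffices to treat $t_0=0$. Let $v$ be a node at which $z_i(0)$ is least, and let $d_i$ be the distance from $i$ to $v$. Define

$$\bar z_i(t)=z_v(0)+\int_0^t\max_jg_j\,ds+w(0)\Big[\tfrac14(1-\mathrm e^{-\mu t})+(2^{d_i}-1)\mathrm e^{-\mu t}\Big].$$

Then $\bar z_i(0)\ge z_i(0)$ for all $i$. It will be checked that

$$\dot{\bar z}_i-\max_jg_j\ge-\sum_{j\sim i}\kappa(\bar z_i-\bar z_j).\tag{9}$$

After the common factor $w(0)\mathrm e^{-\mu t}$ is removed, the left side of (9) is $\mu/4-\mu(2^{d_i}-1)$. For $i=v$ the right side is at most $\Delta k_-\le\mu/4$. Any other node has a neighbour at distance $d_i-1$ from $v$, and none at distance greater than $d_i+1$. Its right side is therefore at most

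$$-k_+2^{d_i-1}+\Delta k_-2^{d_i}\le-\mu2^{d_i}.$$

This proves (9).

Because $k\ge\kappa$, the vector $z$ satisfies the reverse of (9). The function $\kappa$ is Lipschitz and nondecreasing, so the comparison principle for cooperative systems gives $z\le\bar z$. Subtracting the lower bound on $\min_iz_i$ supplied by (4) gives

$$w(T)\le\big(\tfrac14+2^D\mathrm e^{-\mu T}\big)w(0)+\int_0^T\delta g\,dt,$$

which implies (8).

On $[0,T]$, (4) gives $w(t)\le w(0)+\int_0^t\delta g\,ds$. Combine this with (8) and with (5) for $m=\infty$. For $S=\|W\|_{L^\infty(0,t)}$ the result is

$$S\le\mathrm e^{\varepsilon T}\Big[\big(\tfrac12+TL_\varepsilon\big)S+(1+TC_\varepsilon)E(0)\Big].$$

Since $TL=0.44$, the coefficient of $S$ on the right is less than one for some $\varepsilon>0$ depending only on the circuit. The claim follows from (6). $\square$

### 3.3 Optimality of the diameter

The next proof is a finite-propagation-speed argument in the manner of Lieb and Robinson (1972).

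**Theorem 5.** Let Assumption 1 hold. If a coupling in the sector $[0,k_2]$ has overshoot $M$, then

$$\Delta k_2\ge\frac{\lambda_*\lfloor D/2\rfloor}{2\mathrm e\ln(2M)}-\|J\|.\tag{10}$$

Consequently, for fixed $\Delta$ and fixed $M\ge M_0$, the quantity $K_M(\Gamma)$ is of exact order $D$ on all graphs of sufficiently large diameter.

**Proof.** Put $n=\lfloor D/2\rfloor$. The case $n=0$ is trivial, so let $n\ge1$. Choose nodes $v,v'$ at distance $D$ and a unit eigenvector $\xi$ of $J$ for $\lambda_*$. Start the nodes within distance $n$ of $v$ at $x^*$, and all other nodes at $x^*+\epsilon\xi$. Then $E(0)=\epsilon$.

Define $t_*$ by $\mathrm e^{\lambda_*t_*}=2M$. For small $\epsilon$, all nodes stay in the linear region of $x^*$ on $[0,t_*]$.

Let $\eta_r(t)$ be the maximum of $\|x_i-x_j\|$ over the edges with an endpoint within distance $r$ of $\{v,v'\}$. For $r\le n-2$ one has $\eta_r(0)=0$, and (1) gives

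$$\eta_r(t)\le\Lambda\int_0^t\eta_{r+1}\,ds,\qquad\Lambda=\|J\|+2\Delta k_2 .$$

Since $\eta_{n-1}\le M\epsilon$, iteration yields $\eta_0(t)\le M\epsilon(\Lambda t)^{n-1}/(n-1)!$. The inputs at $v$ and $v'$ are bounded by $\Delta k_2\eta_0$. Hence

$$\big\|x_{v'}(t_*)-x_v(t_*)-2M\epsilon\xi\big\|\le\mathrm e^{\|J\|t_*}M\epsilon\frac{(\Lambda t_*)^n}{n!}.$$

The overshoot bound makes the left side at least $M\epsilon$. Using $n!\ge(n/\mathrm e)^n$, one obtains

$$\Lambda\ge\frac{n}{\mathrm et_*}\mathrm e^{-\|J\|t_*/n}\ge\frac n{\mathrm et_*}-\frac{\|J\|}{\mathrm e}.$$

This implies (10). The matching upper bound is Theorem 4. $\square$

The corner of (3) at the origin matters. If $k$ is differentiable at $0$ and $k'(0)\lambda_2<\sigma$, then the linearization at $x^*$ has a growing transverse mode, and no overshoot bound holds.

### 3.4 Numerical example

**Example 1.** Take the parameters of the first example of Feketa et al. (2019): $\alpha=15.61$, $\beta=25.581$, $\gamma=0$, $a=-1.142$, $b=-0.715$. Then $\sigma>2.2$.

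With $\varpi=\sqrt{\beta-1/4}$, the function $h$ is the derivative of $\mathrm e^{-t/2}\sin(\varpi t)/\varpi$. Summing over the extrema of the latter gives

$$\int_0^\infty|h|\,dt=\frac{2\exp\big(-\arctan(2\varpi)/(2\varpi)\big)}{\sqrt\beta\,\big(1-\mathrm e^{-\pi/(2\varpi)}\big)}\approx1.274,$$

so $L<24.4$. Proposition 1 and Theorems 3 and 4 give the following bounds. In the last two rows, $\lambda_2$ is estimated by a test vector equal to $\pm1$ on the two halves of the graph and $0$ at the root of the tree.

| Graph | $\lambda_2$ at most | Every odd coupling needs $k_2$ at least | A rectifier synchronizes with $k_+$ equal to |
|---|---|---|---|
| Ring | $4\pi^2/N^2$ | $0.055N^2$ | $12.2N$ |
| Complete binary tree | $2/(N-1)$ | $1.1(N-1)$ | $196\log_2(N+1)$ |
| Two equal cliques joined by an edge | $4/N$ | $0.55N$ | $488$ |

## 4. Synchronization of a ring of oscillators

Theorem 5 leaves open whether a much smaller gain could succeed after a large transient. On a ring this is ruled out by a rotating wave, which exists for every coupling in the sector.

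Direct calculation gives

$$\operatorname{Im}Y(\mathrm i\omega)=\frac{\omega\,Q(\omega^2)}{(\beta+\gamma-\omega^2)^2+(1+\gamma)^2\omega^2},$$

where

$$Q(s)=(\beta+\gamma-s)^2+(1+\gamma)^2s-\alpha(\beta-\gamma^2-s).$$

At a positive root $\omega_j^2$ of $Q$, the value $Y(\mathrm i\omega_j)=-\rho_j$ is real, with

$$\rho_j=\frac{\gamma(\beta+\gamma)+\omega_j^2}{\beta-\gamma^2-\omega_j^2}.$$

Thus $\rho_j$ is a slope of $\psi$ at which the linearized circuit has the eigenvalues $\pm\mathrm i\omega_j$.

**Assumption 2.** The polynomial $Q$ has roots $\omega_1^2,\omega_2^2$ with $0<\omega_1<\omega_2<2\omega_1$. Neither $\rho_1$ nor $\rho_2$ equals $\rho_a$ or $\rho_b$, and exactly one of them lies between $\rho_a$ and $\rho_b$.

The wave will be obtained by deforming the periodic problem into its describing-function approximation, a method going back to Bergen and Franks (1971). Only standard properties of the Leray–Schauder degree are used (Deimling, 1985).

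Fix $\omega_-\in(\omega_2/2,\omega_1)$ and $\omega_+>\omega_2$. For $\omega\in[\omega_-,\omega_+]$ write $Y_n=Y(\mathrm in\omega)$. Since $2\omega_->\omega_2$ and $\operatorname{Im}Y(\mathrm i\omega)/\omega\to1$ as $\omega\to\infty$, there is $c_0>0$ such that

$$\operatorname{Im}Y_n\ge c_0n\qquad\text{for all }n\ge2,\ \omega\in[\omega_-,\omega_+].\tag{11}$$

Let $H^1_\perp$ be the space of real $2\pi$-periodic $H^1$ functions that contain only harmonics of order $|n|\ge2$. To $(m,r,\omega,v)\in\mathbb R^3\times H^1_\perp$ associate

$$y(s)=m+2r\cos s+v(s).$$

Denote the Fourier coefficients of $y$ and $\psi(y)$ by $y_n$ and $\psi_n$. For $\theta\in[0,1]$ define

$$\Phi_\theta=\Big(Y_0m+\psi_0,\ \operatorname{Re}(Y_1r+\psi_1),\ \operatorname{Im}(Y_1r+\psi_1),\ v+\theta\sum_{|n|\ge2}\frac{\psi_n}{Y_n}\mathrm e^{\mathrm ins}\Big).$$

By (11), division by $Y_n$ is bounded from $L^2$ to $H^1$, and it depends continuously on $\omega$. As $H^1$ embeds compactly in the continuous functions, $\Phi_\theta$ is a homotopy of compact perturbations of the identity.

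**Lemma 6.** Let Assumptions 1 and 2 hold. For large $R$ and small $\epsilon>0$, the map $\Phi_1$ has no zero on the boundary of

$$\Omega=\{\|y\|_{H^1}<R,\ r>\epsilon,\ \omega_-<\omega<\omega_+\},$$

and $\deg(\Phi_1,\Omega,0)=\pm1$.

**Proof.** Consider the zeros of $\Phi_\theta$ with $\theta\in[0,1]$, $r>0$ and $\omega\in[\omega_-,\omega_+]$.

*They are bounded.* The function $\psi(z)-\rho_az$ is bounded. By the assumptions and (11), the multipliers $Y_0+\rho_a$, $Y_1+\rho_a$ and $Y_n+\theta\rho_a$ for $n\ge2$ are bounded below in modulus by a positive constant times $1+n$. Hence $\|y\|_{H^1}$ is uniformly bounded.

*Their frequency lies in $[\omega_1,\omega_2]$.* The identity $\int_0^{2\pi}\psi(y)y'\,ds=0$ reads $\sum_{n\ge1}n\operatorname{Im}(\psi_n\bar y_n)=0$. Multiplying by $\theta$ and substituting the equations gives

$$\theta r^2\operatorname{Im}Y_1+\sum_{n\ge2}n|y_n|^2\operatorname{Im}Y_n=0.\tag{12}$$

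If $\theta>0$, this forces $\operatorname{Im}Y_1\le0$. If $\theta=0$, then $v=0$, so $\psi_1$ is real and $\operatorname{Im}Y_1=0$. In both cases $\omega\in[\omega_1,\omega_2]$.

*Their amplitude $r$ is bounded away from zero.* Suppose that $r\to0$ along a sequence of zeros. By (11) and (12), $\|v\|_{H^1}\to0$. Along a subsequence, $y$ then converges uniformly to a constant, which must be a zero of $\phi$. Near that constant $\psi$ is affine with slope $\rho\in\{\rho_a,\rho_b\}$. So eventually $(Y_1+\rho)r=0$, contrary to Assumption 2.

It follows that no $\Phi_\theta$ vanishes on $\partial\Omega$, and the degree can be computed at $\theta=0$. There it reduces to the Brouwer degree of

$$(m,r,\omega)\mapsto(Y_0m+\psi_0,\ r\operatorname{Re}Y_1+\psi_1,\ r\operatorname{Im}Y_1),\qquad v=0.$$

The function $\operatorname{Im}Y_1$ crosses zero downwards at $\omega_1$ and upwards at $\omega_2$. The degree is therefore $D_2-D_1$, where $D_j$ is the total degree of the zeros with $r>0$ of

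$$\Psi_j(m,r)=(Y_0m+\psi_0,\ \psi_1-\rho_jr).$$

Consider $\Psi_j$ on the whole plane. It commutes with the reflection $r\mapsto-r$, so its zeros with $r<0$ also contribute $D_j$. Its zeros with $r=0$ are $m=0,\pm p$.

For $\rho\in\{\rho_a,\rho_b\}$, let $\iota(\rho)$ be the sign of the determinant of $\operatorname{diag}(Y_0+\rho,\rho-\rho_j)$. This matrix is the Jacobian of $\Psi_j$ at $(0,0)$ when $\rho=\rho_b$, and at $(\pm p,0)$ when $\rho=\rho_a$. Moreover, $\Psi_j$ differs by a bounded map from the linear map with $\rho=\rho_a$. Additivity of the degree gives

$$\iota(\rho_a)=2D_j+2\iota(\rho_a)+\iota(\rho_b).$$

By Assumption 1, $Y_0+\rho_a$ and $Y_0+\rho_b$ have opposite signs. Thus $|D_j|=1$ if $\rho_j$ lies between $\rho_a$ and $\rho_b$, and $D_j=0$ otherwise. Assumption 2 now gives $D_2-D_1=\pm1$. $\square$

**Theorem 7.** Let Assumptions 1 and 2 hold. There is $c>0$, depending only on the circuit, with the following property. If $\Gamma$ is a ring of $N\ge3$ nodes and

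$$\frac{k_1}{N^2}+\frac{k_2-k_1}{N}\le c,$$

then, for every coupling in the sector $[k_1,k_2]$, system (1) has a non-synchronous periodic solution.

**Proof.** Put $\tau=2\pi/N$ and look for a solution with $z_j(t)=y(\omega t+j\tau)$. Each $\zeta_j$ is taken to be the periodic response to $z_j$. Write $k(e)=k_1e+\tilde k(e)$, so that $|\tilde k(e)|\le(k_2-k_1)|e|$. System (1) becomes

$$(Y_n+d_n)y_n+\psi_n+P_n=0,\qquad n\in\mathbb Z.\tag{13}$$

Here $d_n=2k_1(1-\cos n\tau)$, and $P_n$ are the Fourier coefficients of

$$P(s)=\tilde k\big(y(s)-y(s+\tau)\big)+\tilde k\big(y(s)-y(s-\tau)\big).$$

These terms satisfy

$$0\le d_n\le k_1\tau^2n^2,\qquad\|P\|_{L^2}\le2(k_2-k_1)\tau\|y'\|_{L^2}.\tag{14}$$

Let $\Phi^*$ be obtained from $\Phi_1$ by replacing $Y_n$ with $Y_n+d_n$ and $\psi_n$ with $\psi_n+P_n$. Its zeros solve (13). Since $d_n$ is real, (11) also holds for $Y_n+d_n$. Hence $\Phi^*$ is a compact perturbation of the identity, and for $|n|\ge2$,

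$$\left|\frac{\psi_n+P_n}{Y_n+d_n}-\frac{\psi_n}{Y_n}\right|\le\frac{k_1\tau^2}{c_0^2}|\psi_n|+\frac{|P_n|}{c_0|n|}.$$

The function $\psi$ is Lipschitz, so $\|\psi(y)\|_{H^1}$ is bounded on $\overline\Omega$. Using (14), also for the components $n=0,1$, one obtains

$$\sup_{\overline\Omega}\|\Phi^*-\Phi_1\|\le C_1\big(k_1\tau^2+(k_2-k_1)\tau\big),$$

with $C_1$ independent of $N$ and $k$.

A compact perturbation of the identity maps closed bounded sets to closed sets, so $\inf_{\partial\Omega}\|\Phi_1\|>0$. For small $c$, the maps $\Phi^*$ and $\Phi_1$ therefore have the same degree, and Lemma 6 provides a zero of $\Phi^*$ in $\Omega$.

The first harmonic of $z_j$ has the coefficient $r\mathrm e^{\mathrm ij\tau}$ with $r>0$. These coefficients are distinct, so the solution is not synchronous. $\square$

**Corollary 8.** Let Assumptions 1 and 2 hold, and let $C>\max\{L,\alpha|a|/8,\alpha|b|/8\}$. On a ring of $N\ge3$ nodes, put

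$$\Theta=\frac{k_1}{N^2}+\frac{k_2-k_1}{N}.$$

The sector $[k_1,k_2]$ contains a synchronizing coupling if $\Theta\ge C$, and contains none if $\Theta\le c$. In particular, $cN\le K(\Gamma)\le LN/2$, whereas $K_{\rm odd}(\Gamma)$ is of order $N^2$.

**Proof.** For the ring, $\nu=2$ and $\lambda_2=4\sin^2(\pi/N)\ge16/N^2$. Suppose that $\Theta\ge C$. If $k_1/N^2\ge C/2$, Proposition 1(a) applies to $k(e)=k_1e$. Otherwise $(k_2-k_1)/N\ge C/2$, and Theorem 3 applies to (3) with $k_-=k_1$ and $k_+=k_2$. The remaining statements follow from Theorems 3 and 7 and from (2). $\square$

The width $k_2-k_1$, which is a destabilizing term in the criterion of Feketa et al. (2019), thus becomes the more effective of the two resources. Any fixed relative width, however small, lowers the required gain on rings from order $N^2$ to order $N$.

**Example 2.** Assumptions 1 and 2 hold for both examples of Feketa et al. (2019) and for the classical double-scroll circuit, as the following rounded values show.

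| $(\alpha,\beta,\gamma,a,b)$ | $\omega_1^2,\ \omega_2^2$ | $\rho_1,\ \rho_2$ | $\rho_a,\ \rho_b$ |
|---|---|---|---|
| $(15.61,\,25.581,\,0,\,-1.142,\,-0.715)$ | $10.69,\ 23.86$ | $0.72,\ 13.89$ | $-2.22,\ 4.45$ |
| $(10,\,15,\,0.1,\,-1.31,\,-0.75)$ | $6.02,\ 12.97$ | $0.84,\ 7.15$ | $-3.10,\ 2.50$ |
| $(9,\,100/7,\,0,\,-5/7,\,-8/7)$ | $6.01,\ 12.56$ | $0.73,\ 7.27$ | $2.57,\ -1.29$ |

## 5. Conclusion and Outlook

Under Assumption 1, oddness of the coupling forces a synchronizing gain of order $1/\lambda_2$. A rectifier achieves the order of the diameter with the same measurements and with no orientation of the graph. This order is optimal on bounded-degree graphs of large diameter when the overshoot is bounded. Under Assumption 2 as well, it is optimal on rings with no restriction on the transient.

The improvement concerns poorly connected graphs. On dense, well-connected graphs, (2) can be the better bound. A non-odd coupling is also non-reciprocal, so it has to be implemented as an output feedback rather than by a single two-terminal resistor.

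It remains open whether the diameter is necessary on paths and trees when arbitrary overshoot is allowed, since the rotating wave uses a cyclic symmetry. The sharp constant in Corollary 8 is also unknown.
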